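\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\Pc}{\mathbb{P}_{conf}}
\newcommand{\Ec}{\mathbb{E}_{conf}}
\newcommand{\Ps}{\mathbb{P}_{sch}}
\newcommand{\Es}{\mathbb{E}_{sch}}
\newcommand{\up}{\underline{p}}

\begin{document}

\title{Detection capacity of multidetector networks\\ from a single second moment estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is monitored by \(n\) detectors whose detection probabilities are
independent samples from a distribution with mean \(p_{av}\) on a finite subset
of \((0,1)\). A randomized scheme, chosen independently of these probabilities,
consults one detector in each time slot. Ganesan (2017) showed that the smallest
detection time achievable as \(n\to\infty\) is \(1/p_{av}\) and, for a
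nondegenerate distribution, characterized the schemes that achieve it.

We give a short proof of this theorem. Both the value of the capacity and the
characterization follow from one estimate, which relates the uncentered second
moment of the expected detection time to the first slot in which two independent
copies of the scheme, taken together, repeat a detector.

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, randomized
detection scheme, second moment.
\end{abstract}

\section{Introduction}

\subsection*{Model Description}

We work in the model of Ganesan (2017). Detectors \(1,\ldots,n\) observe a source
during a round of \(r\) time slots. In each slot detector \(i\) succeeds with
probability \(p_i\) and fails with probability \(q_i=1-p_i\), independently over
detectors and slots. An \emph{\((n,r)\)-detection scheme} is a map
\(\pi:\{1,\ldots,r\}\to\{1,\ldots,n\}\), where \(\pi(t)\) is the detector
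consulted in slot \(t\). The detection time \(T_{det}\) is the first slot in
which the consulted detector succeeds, and is infinite if the round has no such
slot. Given \(\pi\) and \(\up=(p_1,\ldots,p_n)\), the probability that
\(T_{det}>j\), for \(0\le j\le r\), is
\begin{equation}\label{alpha}
\alpha_j(\pi)=\prod_{t=1}^{j}q_{\pi(t)},\qquad \alpha_0(\pi)=1.
\end{equation}

\subsubsection*{Randomness in configuration}

Random placement of the detectors is modelled by taking \(p_1,\ldots,p_n\)
independent, with a common law on a finite set \(\Omega_{conf}\subset(0,1)\).
This law does not depend on \(n\). We write \(\Pc\) and \(\Ec\) for probability
and expectation over \(\up\), and put
\[
p_{av}=\Ec\, p_1,\qquad \sigma^2=\Ec(p_1-p_{av})^2,\qquad
p_{min}=\min\Omega_{conf}>0.
\]
For the uniform law, \(p_{av}\) is the arithmetic mean of \(\Omega_{conf}\),
which is the form in which Ganesan writes it.

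\subsubsection*{Randomness in Detection Schemes}

A \emph{random scheme} \(\Pi\) specifies, for each \(n\), a random
\((n,r(n))\)-detection scheme, where \(r=r(n)\to\infty\). It is independent of
\(\up\) and of the outcomes of the detectors. We suppress \(n\) in the notation
and write \(\Ps\) and \(\Es\) for probability and expectation over \(\Pi\) or
over independent copies of it. For fixed \(\up\), the probability that
\(T_{det}<\infty\) and the expectation of
\(T_{det}\mathbf{1}(T_{det}<\infty)\) are, respectively,
\begin{equation}\label{ST}
S(\up)=1-\Es\,\alpha_r(\Pi),\qquad
T(\up)=\Es\sum_{k=1}^{r}k\bigl(\alpha_{k-1}(\Pi)-\alpha_k(\Pi)\bigr).
\end{equation}

\subsection*{Detection Capacity}

\begin{Definition}
A time \(s>0\) is \emph{achievable} if for all \(\epsilon,\delta>0\) some random
scheme satisfies
\begin{equation}\label{ach}
\Pc\bigl(S(\up)>1-\epsilon\text{ and }T(\up)<s+\delta\bigr)>1-\epsilon
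\quad\text{for all large }n.
\end{equation}
A given random scheme \(\Pi\) \emph{achieves} \(s\) if it satisfies
\eqref{ach} for all \(\epsilon,\delta>0\). The \emph{detection capacity}
\(T_{cap}\) is the infimum of the achievable times.
\end{Definition}

\begin{Theorem}[Ganesan (2017)]\label{main}
The detection capacity is
\[
T_{cap}=\frac{1}{p_{av}}.
\]
A random scheme \(\Pi\) achieves \(T_{cap}\) if, for every fixed \(k\ge1\), the
following hold as \(n\to\infty\):
\begin{enumerate}
\item[\((a1)\)] \(a_k:=\Ps\bigl(\Pi(1),\ldots,\Pi(k)\text{ are distinct}\bigr)\to1\);
\item[\((a2)\)] \(b_k:=\Ps\bigl(\{\Pi_1(1),\ldots,\Pi_1(k)\}\cap
\{\Pi_2(1),\ldots,\Pi_2(k)\}=\emptyset\bigr)\to1\), where \(\Pi_1\) and
\(\Pi_2\) are independent copies of \(\Pi\).
\end{enumerate}
Conversely, if \(\sigma^2>0\), then every random scheme that achieves
\(T_{cap}\) satisfies \((a1)\) and \((a2)\) for every \(k\ge1\).
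\end{Theorem}

The hypothesis \(\sigma^2>0\) is tacit in Ganesan (2017), where it is needed for
the constant in equation (2.12) of that paper to be positive. It cannot be
omitted: if \(\sigma^2=0\), all detectors are alike, and even the scheme
\(\Pi\equiv1\) achieves \(T_{cap}\).

The original proof, the only earlier one we know of, rests on five lemmas. It
relates \((a1)\) to the mean of \(T(\up)\), relates \((a2)\) to the variance
through a separate analysis of covariances, and then upgrades the one-sided
bound in \eqref{ach} to two-sided concentration. We use the \emph{uncentered}
second moment instead, which has two advantages. First, \((a1)\) and \((a2)\)
together say that, with high probability, no label is repeated when initial
segments of \(\Pi_1\) and \(\Pi_2\) are joined into one list. The uncentered
second moment is a sum over exactly these joined lists, so it treats both
conditions at once and no covariances arise. Second, the one-sided bound in
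\eqref{ach} controls this moment directly.

Two elementary ingredients come from Ganesan (2017) and are proved again below:
summation by parts for \(T(\up)\), and the use of Jensen's inequality to detect a
repeated label (compare equations (2.5) and (2.10) there). Writing a second
moment in terms of two independent copies is a standard device. It appears in
Ganesan's variance computation and, much earlier, in work on directed polymers
such as Bolthausen (1989). For the spectrum sensing problems that motivate the
model, see Haykin (2005) and Yucek and Arslan (2009).

Section~\ref{prelim} establishes the second moment estimate, and
Section~\ref{pf} deduces Theorem~\ref{main} from it.

\section{Preliminary estimates}\label{prelim}

Let \(\mu=1-p_{av}\) and \(\rho=1-p_{min}\), so that \(0<\mu\le\rho<1\), and let
\[
\tau=\sum_{j\ge0}\mu^j=\frac1{p_{av}},\qquad
M=\sum_{j\ge0}\rho^j=\frac1{p_{min}}.
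\]
Extend every scheme periodically to all slots \(t\ge1\). Then \eqref{alpha}
defines \(\alpha_j\) for all \(j\ge0\), and we set
\[
U=U(\up)=\Es\sum_{j\ge0}\alpha_j(\Pi).
\]
Summation by parts in \eqref{ST} gives
\(T(\up)=\Es\bigl(\sum_{j=0}^{r-1}\alpha_j(\Pi)-r\alpha_r(\Pi)\bigr)\). Since
\(0\le\alpha_j\le\rho^j\), for every \(\up\) we have
\begin{equation}\label{trunc}
0\le U\le M,\qquad 0\le U-T(\up)\le(M+r)\rho^r,\qquad S(\up)\ge1-\rho^r.
\end{equation}
In particular, \(U-T(\up)\to0\) and \(S(\up)\to1\) uniformly in \(\up\) as
\(n\to\infty\).

\subsection*{The first repetition}

For independent copies \(\Pi_1,\Pi_2\) of \(\Pi\) and \(j,k\ge0\), consider the
list
\[
w_{j,k}=\bigl(\Pi_1(1),\ldots,\Pi_1(j),\Pi_2(1),\ldots,\Pi_2(k)\bigr).
\]
Let \(L\) be the least \(k\) for which \(w_{k,k}\) contains a repeated label. It
is finite because there are only \(n\) labels. A repetition occurs either within
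one of the two copies or between them, so for \(1\le k\le r\),
\[
\max(1-a_k,\,1-b_k)\le\Ps(L\le k)\le2(1-a_k)+(1-b_k).
\]
Thus \((a1)\) and \((a2)\) hold for all \(k\) exactly when \(L\to\infty\) in
probability. For any fixed \(x\in(0,1)\) the variable \(x^L\) is bounded, so
\begin{equation}\label{equiv}
(a1)\text{ and }(a2)\text{ hold for all }k
\quad\Longleftrightarrow\quad \Es\, x^L\to0.
\end{equation}

\subsection*{Second moment of \(U\)}

\begin{Lemma}\label{second}
For every random scheme and every \(n\), we have \(\Ec U\ge\tau\) and
\begin{equation}\label{key}
\sigma^2\,\Es\,\mu^{2L}\;\le\;\Ec U^2-\tau^2\;\le\;2M^2\,\Es\,\rho^L.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{second}]
For a fixed list of labels \(w=(i_1,\ldots,i_m)\), put
\[
\Delta(w)=\Ec(q_{i_1}\cdots q_{i_m})-\mu^m.
\]
By independence, the expectation is a product with one factor \(\Ec\, q_1^h\)
for each label in \(w\), where \(h\) is the multiplicity of that label. For
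\(h=1\) the factor equals \(\mu\). For \(h\ge2\), Jensen's inequality and
\(\mu<1\) give
\[
\Ec\, q_1^h\ge(\Ec\, q_1^2)^{h/2}
=\mu^h\Bigl(1+\frac{\sigma^2}{\mu^2}\Bigr)^{h/2}\ge(1+\sigma^2)\mu^h.
\]
Using also \(q_i\le\rho\), we obtain
\begin{equation}\label{delta}
\begin{cases}
\Delta(w)=0 & \text{if \(w\) has no repeated label},\\
\sigma^2\mu^m\le\Delta(w)\le\rho^m & \text{otherwise}.
\end{cases}
\end{equation}
In particular \(\Ec\,\alpha_j(\pi)\ge\mu^j\) for every \(\pi\) and \(j\), and
hence \(\Ec U\ge\tau\).

The copies \(\Pi_1,\Pi_2\) are independent, so
\(U^2=\Es\sum_{j,k\ge0}\alpha_j(\Pi_1)\alpha_k(\Pi_2)\). Averaging over \(\up\)
and subtracting \(\tau^2=\sum_{j,k\ge0}\mu^{j+k}\) gives
\[
\Ec U^2-\tau^2=\Es\sum_{j,k\ge0}\Delta(w_{j,k}).
\]
By \eqref{delta}, all terms of the sum are nonnegative and the term \(j=k=L\) is
at least \(\sigma^2\mu^{2L}\). This gives the lower bound in \eqref{key}. The
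terms with both \(j<L\) and \(k<L\) vanish, and the others add up to at most
\(2\sum_{j\ge L}\sum_{k\ge0}\rho^{j+k}=2M^2\rho^L\). This gives the upper bound.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pf}

Suppose first that \(\Pi\) satisfies \((a1)\) and \((a2)\) for all \(k\). By
Lemma~\ref{second} and \eqref{equiv} with \(x=\rho\),
\[
\Ec(U-\tau)^2=\Ec U^2-2\tau\,\Ec U+\tau^2\le\Ec U^2-\tau^2\longrightarrow0.
\]
By \eqref{trunc}, it follows that \(T(\up)\to\tau\) in probability, while
\(S(\up)\to1\) uniformly. Hence \(\Pi\) achieves \(\tau\). Such schemes exist:
if \(r=n\) and \(\Pi(1),\ldots,\Pi(n)\) are independent and uniform on
\(\{1,\ldots,n\}\), then a union bound gives \(a_k,b_k\ge1-k^2/n\) for
\(k\le n\). Therefore \(T_{cap}\le\tau\).

For the other direction, suppose that a random scheme satisfies \eqref{ach} for
some \(s,\epsilon,\delta>0\). By \eqref{trunc}, for large \(n\) we have
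\(U\le s+\delta+(M+r)\rho^r\) outside an event of probability less than
\(\epsilon\), and \(0\le U\le M\) always. The lower bound in \eqref{key} then
yields
\begin{equation}\label{conv}
\tau^2+\sigma^2\limsup_{n\to\infty}\Es\,\mu^{2L}
\;\le\;\limsup_{n\to\infty}\Ec U^2
\;\le\;(s+\delta)^2+\epsilon M^2.
\end{equation}
If \(s\) is achievable, we conclude that
\(\tau^2\le(s+\delta)^2+\epsilon M^2\) for all \(\epsilon,\delta>0\), so
\(s\ge\tau\). This proves that \(T_{cap}=\tau=1/p_{av}\).

Finally, let \(\sigma^2>0\) and let \(\Pi\) achieve \(\tau\). Then \eqref{conv}
holds for this one scheme with \(s=\tau\) and all \(\epsilon,\delta>0\). Letting
\(\epsilon,\delta\to0\) gives \(\Es\,\mu^{2L}\to0\). By \eqref{equiv} with
\(x=\mu^2\), conditions \((a1)\) and \((a2)\) hold for all \(k\).\qed

\end{document}
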